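# Learning a Matérn Covariance from Noisy and Contaminated Grid Data: Sharp Minimax Rates via Multi-Resolution Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Kriging needs a covariance, which must be learned from the same data that contain the outliers. We determine how well this can be done. A Gaussian Matérn field with a nugget is observed at the $n$ sites of a regular grid in $[0,1]^d$, $d\le3$. An adversary then replaces up to $q$ observations, where $q$ is known and $q/n$ is bounded by a constant below $1/2$. Scale, smoothness, range and nugget are unknown and lie in known compact intervals. We find the minimax errors for smoothness and scale, up to constants independent of $n$, $q$ and the bound $\tau_+\le1$ on the nugget standard deviation. For $\tau_+=1$, the error for the smoothness has order $n^{-1/(2\gamma)}+(q/n)^{1/\gamma}$, where $\gamma=1+2\nu_+/d$ and $\nu_+$ is the largest admissible smoothness. Outliers thus cost polynomially more than in a Gaussian sample of independent observations, and smoother fields are harder to learn. As the nugget shrinks, this penalty turns into a logarithmic gain, and one formula describes the whole transition. The general estimator is not computationally efficient. For $\tau_+=1$ and $n^{-c}\le q/n\le c$, with $c$ a small constant, we give an explicit optimal estimator that runs in linear time.

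**Keywords:** Fixed-domain asymptotics; Gaussian process; minimax rate; nugget effect; robust variogram.

## 1 Introduction

Spatial prediction is commonly based on the model
$$y(s)=w(s)+\tau\xi(s),\tag{1}$$
where $w$ is a Matérn Gaussian process and the $\xi(s)$ are independent standard normal variables. Bianco and Klein (2026) study prediction in this model when the training data are contaminated. They combine predictive processes over several resolutions, using coarse ones for robustness and fine ones for accuracy. Their optimal rank depends on the unknown smoothness. Their simulations fix the covariance at its true value, and they leave parameter estimation within their method to future work. This raises a question that precedes any choice of predictor: how much can contaminated data reveal about the covariance, and at which resolutions?

For clean data, much is known. On a bounded domain with $d\le3$, the range cannot be estimated consistently, but a microergodic scale parameter can (Zhang, 2004). A nugget slows estimation from $n^{-1/2}$ to $n^{-d/(4\nu+2d)}$, where $\nu$ is the smoothness. See Chen, Simpson and Ying (2000) for the exponential covariance, Gloter and Hoffmann (2007) for the Hurst index, and Tang, Zhang and Banerjee (2021) for the Matérn scale under eigenvalue conditions.

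Robust estimators of dependence go back to Cressie and Hawkins (1980). Later proposals include Genton (1998), Lévy-Leduc et al. (2011), Gneiting, Ševčíková and Percival (2012), and Lakmini and Vidakovic (2026). These methods are mostly assessed through influence functions, breakdown points, clean-data limits or simulation. We know of no published minimax rate under contamination for the parameters of (1).

For independent Gaussian observations, a contaminated fraction $\epsilon$ adds an error of order $\epsilon$ (Chen, Gao and Ren, 2018). Logarithmic improvements are possible if the outliers are mean shifts fixed in advance (Kotekal and Gao, 2024). Rates are also available for estimating regression functions under adversarial contamination (Zhao and Wan, 2024; Li and Neykov, 2026). These results do not cover the law of a dependent field seen through one realization.

We make three contributions for gridded data with $d\le3$ and parameters in compact intervals.

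1. We obtain the minimax errors for smoothness and scale, uniformly in the sample size, the nugget bound, and a known outlier budget bounded away from one half (Theorem 1).
2. We quantify how many observations must be changed to disguise one covariance as another (Propositions 1 and 2). A resolution whose amplitude is below the nugget is cheap to alter. Resolutions above the nugget must each be paid for separately.
3. For a nugget bound of one and a contaminated fraction between $n^{-c}$ and $c$, we attain the optimal rate in linear time (Proposition 3).

Section 2 states the main theorem, and Section 3 gives the two comparison results behind it. Section 4 describes the estimators, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows the discussion.

## 2 Covariance learning under training data contamination

### 2.1 Model and risk

**Assumption 1 (Design and parameters).**

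(A) The sites are $\{0,1/N,\dots,(N-1)/N\}^d$, with $d\in\{1,2,3\}$ and $n=N^d$.

(B) The field $w$ is centered, Gaussian and independent of $\xi$, with covariance
$$C_\theta(x)=(2\pi)^{-d}\int e^{i\omega\cdot x}\,\sigma^2(\kappa^2+|\omega|^2)^{-\nu-d/2}\,d\omega .$$

(C) The parameter $\theta=(\sigma,\nu,\kappa,\tau)$ lies in the known set
$$\Theta=[\sigma_-,\sigma_+]\times[\nu_-,\nu_+]\times[\kappa_-,\kappa_+]\times[0,\tau_+],$$
where $0<\sigma_-<\sigma_+$, $0<\nu_-<\nu_+$, $0<\kappa_-\le\kappa_+$ and $0\le\tau_+\le1$.

(D) The outlier budget is a known integer $0\le q\le(1/2-\eta)n$, for a fixed $\eta>0$.

Here $\sigma^2$ is the microergodic parameter and $1/\kappa$ is the range. We call $\tau$ the nugget and $a_\theta(h)=\sigma h^\nu$ the *amplitude* at scale $h$. Positive constants $c,C$, including those in $\asymp$, depend only on $d$, $\eta$ and the first three intervals in (C). They never depend on $n$, $q$ or $\tau_+$.

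**Definition 1 (Minimax error under contamination).** The observed vector is $y^\Delta=y+\Delta$, where $\Delta$ has at most $q$ nonzero entries, written $\|\Delta\|_0\le q$. For a real function $\psi$ on $\Theta$, let $\mathcal R(\psi)$ be the infimum of all $r$ for which some Borel estimator satisfies
$$P_\theta\Big(\sup_{\|\Delta\|_0\le q}|\hat\psi(y+\Delta)-\psi(\theta)|\le r\Big)\ge0.9\qquad\text{for every }\theta\in\Theta .$$
The probability is understood as an inner probability.

The additive notation is that of Bianco and Klein (2026). Here the locations and sizes of the outliers may depend on the data.

### 2.2 The minimax rate

Define
$$\gamma=1+\frac{2\nu_+}{d},\qquad \epsilon=\max\Big\{\frac qn,\frac1{\sqrt n}\Big\},\qquad \rho=\max\{\epsilon,(\epsilon\tau_+)^{1/\gamma}\},$$
$$h_*=\rho^{2/d},\qquad X=\frac{h_*^{\nu_+}}{\tau_++N^{-\nu_+}},\qquad \Lambda=\log(e+X).$$
We measure the joint error in scale and smoothness by
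$$d_*(\theta,\theta')=\frac\Lambda\rho\left(\Big|\log\frac{a_\theta(h_*)}{a_{\theta'}(h_*)}\Big|+\Lambda|\nu-\nu'|\right).$$

**Theorem 1.** *Under Assumption 1, there is an estimator $\hat\theta$ such that, for every $\theta\in\Theta$, with probability at least $0.9$,*
$$\sup_{\|\Delta\|_0\le q}d_*\big(\hat\theta(y+\Delta),\theta\big)\le C.\tag{2}$$
*Moreover, uniformly in $\ell>0$,*
$$\mathcal R(\nu)\asymp\frac{\rho}{\Lambda^2},\qquad 
\mathcal R\big(\log a_\theta(\ell)\big)\asymp\frac{\rho}{\Lambda^2}\Big(\Lambda+\Big|\log\frac{\ell}{h_*}\Big|\Big).\tag{3}$$
*The lower bounds remain true if $\kappa$ is known and $\tau$ is known to equal $\tau_+$.*

The lower bounds are proved in Supplementary Material B.1 and the upper bounds in B.4. Taking $\ell=1$ gives the error for $\log\sigma$. Table 1 lists the three regimes.

| Nugget bound | $\mathcal R(\nu)$ | $\mathcal R(\log\sigma)/\mathcal R(\nu)$ |
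|---|---|---|
| $\epsilon^{\gamma-1}\le\tau_+\le1$ | $(\epsilon\tau_+)^{1/\gamma}$ | $\log(e/\epsilon)$ |
| $n^{-\nu_+/d}\le\tau_+\le\epsilon^{\gamma-1}$ | $\epsilon/\log^2(e\epsilon^{\gamma-1}/\tau_+)$ | $\log(e/\tau_+)$ |
| $\tau_+\le n^{-\nu_+/d}$ | $\epsilon/\log^2(en\epsilon^2)$ | $\log(en)$ |

*Table 1: Orders of the minimax errors under Assumption 1, with $\epsilon=\max\{q/n,n^{-1/2}\}$.*

**Consequences.**

- For $\tau_+=1$, the clean rate survives if and only if $q=O(\sqrt n)$. Beyond this point the error for $\nu$ has order $(q/n)^{1/\gamma}$. For $d=2$ and $\nu_+=3/2$, this is $(q/n)^{2/5}$.
- Bianco and Klein (2026) observe that smoothness reduces the effect of contamination on their prediction bound. For learning the covariance with a nugget, smoothness has the opposite effect.
- The rate $\epsilon$ familiar from independent data appears at the critical nugget $\tau_+\asymp\epsilon^{\gamma-1}$. If $q/n$ tends to a limit in $(0,1/2)$, then $\mathcal R(\nu)\to0$ if and only if $\tau_+\to0$.
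- For $\tau_+=1$ and fixed $q/n>0$, the amplitude at a scale $\ell=n^{-\beta}$, $\beta>0$, can be determined only up to a power of $n$. Such fine scales govern the clean-data kriging variance of $w$.

## 3 Robust information across resolutions

A heuristic explains the formula. At scale $h$ there are about $h^{-d}$ nearly independent increments, so the log amplitude has sampling error $h^{d/2}$. Changing that log amplitude by $t$ costs the adversary a fraction $t\min\{1,a_\theta(h)/\tau\}$ of the data, because a shift smaller than the noise can be imitated by rewriting proportionally few observations. The two errors balance at $h_*$. If the nugget is small, about $\Lambda$ further octaves lie above the noise, and their costs add. We now make these costs precise.

Fix $k=\lceil\nu_+\rceil+4$, and let $\mathcal P$ be the polynomials of degree less than $k$. The difference
$$\nabla_\ell y(x)=\sum_{i=0}^k(-1)^i\binom ki y(x+i\ell e_1)$$
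annihilates $\mathcal P$. For $\ell\le1$,
$$\operatorname{Var}\nabla_\ell w(x)=a_\theta(\ell)^2v(\nu,\kappa^2\ell^2),\qquad 
v(\nu,\mu)=\int\frac{|1-e^{i\omega_1}|^{2k}}{(\mu+|\omega|^2)^{\nu+d/2}}\frac{d\omega}{(2\pi)^d}.\tag{4}$$
Differentiation under the integral shows that $\log v$ is bounded and Lipschitz on $[\nu_-,\nu_+]\times[0,\kappa_+^2]$.

**Definition 2 (Block distance).** A *resolution* is a number $h\le1$ with $Nh\in\{1,2,4,\dots\}$. A *block* at resolution $h$ is a cube $Q$ of $(Nh)^d$ adjacent sites. For $0<g\le1$, let $\mathcal F_{h,g}$ consist of the Borel functions $F:\mathbb R^Q\to[0,g]$ such that
$$F(y+p)=F(y)\quad(p\in\mathcal P),\qquad |F(y)-F(y')|\le\|y-y'\|_0/|Q|.$$
Set $W_{h,g}(\theta,\theta')=\sup_{F\in\mathcal F_{h,g}}|E_\theta F-E_{\theta'}F|$ and $W_h=W_{h,1}$.

This is a truncated dual version of the $\bar d$ distance of Ornstein (1973), taken modulo polynomials. Rescaling the argument of $F$ and averaging $F$ over added Gaussian noise both preserve $\mathcal F_{h,g}$. Hence:

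- **(W1)** Multiplying $\sigma,\sigma',\tau,\tau'$ by a common factor leaves $W_{h,g}$ unchanged.
- **(W2)** Increasing a common nugget cannot increase $W_{h,g}$.

In the next two propositions and their proofs, $\sigma>0$ and $\tau\ge0$ are unrestricted, while $\nu$ and $\kappa$ stay in their intervals. Call $(g,T)$ *admissible* if $0<g\le1\le T$ and at least one of $g,T$ equals $1$. Write
$$t=\big|\log\{a_\theta(h)/a_{\theta'}(h)\}\big|.$$

**Proposition 1 (Stability).** *Let $(g,T)$ be admissible, $a>0$ and $\bar\tau=ae^{-T}/g$. If $\theta,\theta'$ have amplitudes at most $3a$ at resolution $h$ and nuggets at least $\bar\tau/2$, then*
$$W_{h,g}(\theta,\theta')\le C\left\{gT\big(t+T|\nu-\nu'|\big)+gh^2|\kappa-\kappa'|+\frac{|\tau^2-\tau'^2|}{\bar\tau^2}\right\}.$$

**Proposition 2 (Separation).** *There are constants $A\ge1$ and $K_0\ge2^{kd}$ with the following property. Let $(g,T)$ be admissible, and let $a$ be the larger of the two amplitudes at resolution $h$. Suppose that*
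$$\kappa=\kappa',\quad \tau=\tau'\le ae^{-T}/g,\quad T|\nu-\nu'|\le t/A,\quad g^2(Nh)^d\ge K_0,\quad (Nh)^{\nu_-}\ge e^T.$$
*Then:*

*(a) $W_{h,g}(\theta,\theta')\ge cg\min\{1,Tt\}$.*

*(b) If $g=1$ and $\min\{T,Tt\}$ exceeds a constant $C_\eta$, then $W_h(\theta,\theta')\ge1-\eta/2$.*

The proofs are in Supplementary Material B.2 and B.3. The delicate point is the factor $T$ in (a). Each discrepancy between two data vectors has a single order of magnitude, so it can be charged to a single band of resolutions. Bands must be separated by gaps, which causes a loss. We apply the argument recursively within the bands and show that the losses are summable.

## 4 Multi-resolution estimators

### 4.1 An estimator for all regimes

The estimator in Theorem 1 describes a candidate parameter by its amplitudes at two resolutions and by the variance of its finest increments. Two candidates are compared through a statistic averaged over a partition of the domain into blocks. Proposition 2 supplies this statistic when their amplitudes differ, and Proposition 1 controls its sensitivity to the other parameters. A tournament in the sense of Birgé (2006) selects the estimate.

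The construction is given in Supplementary Material B.4. Its block statistics are near-maximizers in Definition 2, so we make no claim about its running time.

### 4.2 A linear-time estimator for a nugget of order one

**Definition 3 (Two-resolution median estimator).** Choose resolutions $h\in(h_*/2,h_*]$ and $\ell\in(N^{-1/2}/2,N^{-1/2}]$. Tile the sites in $[0,1/2)^d$ by blocks $Q$ at resolution $\ell$, discarding incomplete blocks. For $H\in\{h,2h\}$, put
$$\hat V_H=\operatorname{avg}_Q\ \min\Big\{1,\big|\operatorname{med}_{x\in Q}\nabla_Hy^\Delta(x)\big|\Big\}.$$
Let $\hat\nu$ be the projection of $\log_2(\hat V_{2h}/\hat V_h)$ onto $[\nu_-,\nu_+]$, and set
$$\hat\sigma=\hat V_h\,h^{-\hat\nu}\{2v(\hat\nu,0)/\pi\}^{-1/2}.$$
If either average vanishes, return any fixed value.

Comparing increments at two lags is classical (Istas and Lang, 1997; Gneiting, Ševčíková and Percival, 2012). Here local medians remove the nugget, and the outlier budget determines the lag.

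**Proposition 3.** *Let Assumption 1 hold with $\tau_+=1$ and $n^{-c}\le q/n\le c$, for a sufficiently small constant $c$. Then $(\hat\sigma,\hat\nu)$ satisfies (2) with probability at least $0.9$. It requires $O(n)$ operations and one evaluation of $v$.*

The proof is in Supplementary Material B.5.

## 5 Discussion

The size of the nugget decides how much outliers damage covariance learning. With a nugget of order one, they can cheaply falsify the scales much finer than $h_*$, and two resolutions near $h_*$ suffice for the optimal rate. With a very small nugget, they must falsify many resolutions at full price, and combining resolutions improves the rate.

The results have several limits. They concern a regular grid and a correctly specified Gaussian model. They give orders rather than sharp constants, and we report no simulations. The estimators use $q$, $\tau_+$ and $\nu_+$, and we do not prove adaptation to these bounds. Irregular designs and an efficient algorithm covering all of Table 1 are left open.

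# Supplementary Material

## A Gaussian tools

### A.1 A finite-range decomposition

We use the wave-equation construction of Bauerschmidt (2013). Fix a real, even, nonzero $\varphi\in C_c^\infty(-1,1)$ with Fourier transform $\Phi$. Put $\alpha=\nu+d/2$ and $c_\alpha^{-1}=\int_0^\infty r^{2\alpha-1}\Phi(r)^2dr$. Then
$$\lambda^{-\alpha}=c_\alpha\int_0^\infty r^{2\alpha}\Phi(r\sqrt\lambda)^2\,\frac{dr}r,\qquad\lambda>0.\tag{5}$$
Let $G_\mu$ have Fourier transform $\Phi(\sqrt{\mu^2+|\omega|^2})$. It is real and smooth, and each of its derivatives is bounded uniformly in $\mu\ge0$. By the Paley–Wiener theorem, it is supported in the unit ball. Define
$$b_{r,z}(x)=c_\alpha^{1/2}\sigma r^\nu G_{r\kappa}\big((x-z)/r\big).$$
Taking Fourier transforms and using (5), the covariance matrix of $y$ on any set of sites is
$$\Sigma=\int_0^\infty B_r\frac{dr}r+\tau^2I,\qquad B_r=\int_{\mathbb R^d}b_{r,z}b_{r,z}^\top\frac{dz}{r^d}.\tag{6}$$

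The reproducing kernel norm of $w$ is given by
$$\|u\|_{\mathcal H}^2=(2\pi)^{-d}\sigma^{-2}\int|\hat u(\omega)|^2(\kappa^2+|\omega|^2)^\alpha d\omega,$$
and $u^\top\Sigma^{-1}u\le\|u\|_{\mathcal H}^2$. A change of variables and the rapid decay of $\Phi$ give $\|b_{r,z}\|_{\mathcal H}^2\le C(1+r)^{-d}$. We need four further facts.

**(F1)** *With $\tau_e=\tau+\sigma N^{-\nu}$, we have $\Sigma\succeq c\tau_e^2I$.*

For $r<1/(2N)$, each bump meets at most one site. Hence $B_r=c_\alpha\sigma^2r^{2\nu}\|G_{r\kappa}\|_2^2I$, and $\|G_\mu\|_2\ge c$ for $\mu\le\kappa_+$. Integrate over these $r$.

**(F2)** *On a cube of side $h\le\min\{1,r\}$, there is $p\in\mathcal P$ with $|b_{r,z}-p|\le C\sigma r^\nu(h/r)^k$. On that cube, $b_{r,z}-p$ equals a function of $\mathcal H$-norm at most $C(h/r)^4$.*

Take the Taylor polynomial and multiply the remainder by a smooth cutoff at scale $h$. The derivatives of order $j\le k$ of the product are bounded by $C\sigma r^\nu(h/r)^kh^{-j}$. Since $(\kappa^2+|\omega|^2)^\alpha\le Ch^{-2\alpha}(1+h^2|\omega|^2)^k$, its norm is at most $C(h/r)^{k-\nu}$.

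**(F3)** *For a block $Q$ at resolution $h$, $E\min_{p\in\mathcal P}\operatorname{avg}_Q|y-p|\le C(\sigma h^\nu+\tau)$.*

The least-squares residual is linear in $y$. By (6) and (F2), its expected mean square is at most $\tau^2+C\sigma^2\int_0^\infty r^{2\nu}\min\{1,(h/r)^{2k}\}\,dr/r$.

**(F4)** *Call a linear combination of observations a contrast if it annihilates $\mathcal P$. Contrasts $Z,Z'$ supported in cubes of side $h\le1$ at distance $D$ satisfy*
$$|\operatorname{Cov}(Z,Z')|\le C(1+D/h)^{-8}\operatorname{sd}(Z)\operatorname{sd}(Z').$$

We may assume $D\ge2h$. Only $r\ge D/2$ contributes in (6), and the relevant $z$ have volume at most $Cr^d$. By (F2), applying the coefficients of $Z$ to $b_{r,z}$ gives at most $C(h/r)^4\operatorname{sd}(Z)$ in absolute value. The same holds for $Z'$, and integration proves the claim.

**Lemma A.1.** *Let $S$ be the average of $F\in\mathcal F_{h,g}$ over $m$ blocks of a tiling. Then*
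$$P(|S-ES|>x)\le2\exp(-cmx^2/g^2).$$

*Proof.* Let $Y_i$ be the projection of the data in block $i$ onto $\mathcal P^\perp$. The value of $F$ on that block depends only on $Y_i$. The bound in (F4) is summable over blocks, so for a constant $p\ge1$,
$$\operatorname{Cov}(Y_1,\dots,Y_m)\preceq p\operatorname{diag}(\operatorname{Cov}Y_1,\dots,\operatorname{Cov}Y_m).$$
For centered jointly Gaussian vectors satisfying this condition, Theorem 1 of Chen, Dafnis and Paouris (2015) states that $E\prod_if_i(Y_i)\le\prod_i\{Ef_i(Y_i)^p\}^{1/p}$ for all nonnegative measurable $f_i$. Apply it to $f_i=\exp\{\lambda(F-EF)\}$, then use Hoeffding's lemma and Chernoff's bound. ∎

### A.2 Derivatives of expectations

Move from $\theta$ to $\theta'$ in unit time, linearly in $(\log\sigma,\nu,\kappa^2,\tau^2)$. Differentiate (5) in $\alpha$, and use (5) with $\alpha+1$ for the derivative in $\kappa^2$. At every point of the path,
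$$\dot\Sigma=\int_0^\infty \zeta(r)B_r\frac{dr}r+(\tau'^2-\tau^2)I,$$
where
$$\zeta(r)=2\log\frac{a_{\theta'}(r)}{a_\theta(r)}+(\nu'-\nu)\partial_\alpha\log c_\alpha-(\kappa'^2-\kappa^2)\frac{\alpha c_{\alpha+1}}{c_\alpha}r^2 .$$
If $t$ is the absolute log ratio of the amplitudes at a scale $h$, then
$$|\zeta(r)|\le C\big\{t+|\nu-\nu'|(1+|\log(r/h)|)+|\kappa-\kappa'|r^2\big\}.\tag{7}$$
For bounded Borel $F$, the derivative of $EF$ along the path is $\mathcal D(\dot\Sigma)$, where
$$\mathcal D(B)=\tfrac12E\big[F(y)\{y^\top\Sigma^{-1}B\Sigma^{-1}y-\operatorname{tr}(\Sigma^{-1}B)\}\big].$$

**Lemma A.2.** *Let $Q$ be a set of sites, and let $F:\mathbb R^Q\to[0,1]$ satisfy $|F(y)-F(y')|\le\|y-y'\|_0/m$. Then:*

*(i) $|\mathcal D(B_r)|\le C|Q|/m$ and $|\mathcal D(I)|\le|Q|/(m\tau^2)$.*

*(ii) $|\mathcal D(B_r)|\le C\min\{|Q|/m,|Q|^{1/2}\}\,\sigma r^\nu/\tau_e$.*

*(iii) $\big|\int_r^{2r}\zeta(u)\mathcal D(B_u)\,du/u\big|\le Cr^{-d/2}\sup_{[r,2r]}|\zeta|$.*

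*(iv) If $F\in\mathcal F_{h,g}$ and $r\ge h$, then $|\mathcal D(B_r)|\le Cg(h/r)^8$.*

*Proof.* For a nonzero vector $b$, put $\|b\|_\Sigma^2=b^\top\Sigma^{-1}b$. Write $y=y_0+Zb/\|b\|_\Sigma$, where $Z=b^\top\Sigma^{-1}y/\|b\|_\Sigma$ is standard normal and independent of $y_0$. Then
$$2\mathcal D(bb^\top)=\partial_x^2EF(y+xb)\big|_{x=0}=\|b\|_\Sigma^2E\big[\{F(y)-F(y_0)\}(Z^2-1)\big].\tag{8}$$

(i) By (8), $|\mathcal D(bb^\top)|\le\|b\|_\Sigma^2\|b\|_0/m$. Use $\int\|b_{r,z}\|_0\,dz/r^d\le C|Q|$ for the first claim, and sum over coordinate vectors for the second.

(ii) By (F1), we can write $y=y_1+c\tau_e\xi$ with independent terms and $\Sigma_1=\operatorname{Cov}y_1\succeq\Sigma/2$. Put $\tilde F(x)=EF(x+c\tau_e\xi)$. Gaussian integration by parts gives
$$2|\mathcal D(bb^\top)|=\big|E[\partial_b\tilde F(y_1)\,b^\top\Sigma_1^{-1}y_1]\big|\le\sqrt2\,\|b\|_\Sigma\sum_i|b_i|\,\|\partial_i\tilde F(y_1)\|_{L^2}.$$
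The oscillation of $F$ in one coordinate is at most $1/m$, so $|\partial_i\tilde F|\le C/(m\tau_e)$. Since $0\le F\le1$, the gradient of $\tilde F$ also has Euclidean norm at most $C/\tau_e$. Thus
$$\sum_i\|\partial_i\tilde F(y_1)\|_{L^2}\le C\min\{|Q|/m,|Q|^{1/2}\}/\tau_e.$$
Conclude using $\int|b_{r,z}(s_i)|\,dz/r^d\le C\sigma r^\nu$.

(iii) Let $B=\int_r^{2r}\zeta(u)B_u\,du/u$. By (6), $\Sigma^{-1/2}B\Sigma^{-1/2}$ has operator norm at most $\sup|\zeta|$. The bumps meeting the unit cube have centers in a set of volume $C(1+r)^d$, so its trace norm is at most $Cr^{-d}\sup|\zeta|$. Its Hilbert–Schmidt norm is at most the geometric mean of these two bounds, and it dominates $|\mathcal D(B)|$ by Cauchy–Schwarz.

(iv) The middle expression in (8) is unchanged when $b$ is replaced by $b-p$ with $p\in\mathcal P$. Hence (F2) gives $|\mathcal D(b_{r,z}b_{r,z}^\top)|\le Cg(h/r)^8$. The relevant $z$ have volume at most $Cr^d$. ∎

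We also use the following elementary bound, valid for $x>0$ and $j\in\{0,1\}$:
$$\int_0^h\min\{1,x(r/h)^{\nu_-}\}\{1+\log(h/r)\}^j\frac{dr}r\le C\min\{1,x\}\log^{1+j}(e+x).\tag{9}$$

## B Proofs

### B.1 Lower bounds in Theorem 1

We have $1/N\le h_*\le1$ and $h_*^{\nu_+}=\rho^{\gamma-1}$. If $\rho>\epsilon$, then $X\le\rho^{\gamma-1}/\tau_+=\epsilon/\rho$. If $\rho=\epsilon=n^{-1/2}$, then $h_*=1/N$. Consequently,
$$\min\{1,X\}\le\epsilon/\rho,\qquad\text{and}\qquad X\le1\ \text{ when }q\le\sqrt n.\tag{10}$$

Take $\theta=(\sqrt{\sigma_-\sigma_+},\nu_+,\kappa,\tau_+)$. Let $\theta'$ have the same range and nugget, with $\nu'\le\nu_+$ and $d_*(\theta,\theta')\le c_*$. Since $\rho\log(1/h_*)$ is bounded, the path from $\theta$ to $\theta'$ stays in $\Theta$ when $c_*$ is small. Along the path, the amplitude at $h_*$ is comparable to $h_*^{\nu_+}$, and $(Nh_*)^\nu\le(Nh_*)^{\nu_+}$. Therefore $\sigma r^\nu/\tau_e\le CX(r/h_*)^{\nu_-}$ for $r\le h_*$.

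Let $F$ be as in Lemma A.2, with $Q$ the whole grid and $m=2q+1$. Parts (i) and (ii), together with (10), give
$$|\mathcal D(B_r)|\le C\epsilon^{-1}\min\{1,X(r/h_*)^{\nu_-}\},\qquad r\le h_*.$$
By (7), (9) and (10), these scales contribute at most $Cd_*(\theta,\theta')$ to $|\mathcal D(\dot\Sigma)|$. Summing part (iii) over $r=2^jh_*$, $j\ge0$, shows that the remaining scales contribute at most
$$Ch_*^{-d/2}(t+|\nu-\nu'|)\le Cd_*(\theta,\theta'),$$
where $t$ is evaluated at $h_*$. For small $c_*$, it follows that
$$|E_\theta F-E_{\theta'}F|\le1/2.\tag{11}$$

Suppose an estimator achieves a radius $r<|\psi(\theta)-\psi(\theta')|/2$ in Definition 1. Its two success events contain compact sets $\mathcal A,\mathcal A'$ with $P_\theta(\mathcal A)\ge0.85$ and $P_{\theta'}(\mathcal A')\ge0.85$. Points of these two sets differ in more than $2q$ coordinates, since otherwise they would have a common contaminated version. The Borel function
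$$F(y)=\min\Big\{1,\ \min_{z\in\mathcal A}\frac{\|y-z\|_0}{2q+1}\Big\}$$
then has $E_{\theta'}F-E_\theta F\ge0.7$, contradicting (11).

Thus $\mathcal R(\psi)\ge|\psi(\theta)-\psi(\theta')|/2$. We may either change the log amplitude by $c_*\rho/\Lambda$ with $\nu$ fixed, or decrease $\nu$ by $c_*\rho/\Lambda^2$ with the amplitude at $h_*$ fixed. These two choices give the lower bounds in (3). ∎

### B.2 Proof of Proposition 1

Let $F\in\mathcal F_{h,g}$. The hypotheses on amplitude and nugget hold along the path of Section A.2. Lemma A.2 with $m=|Q|$ gives
$$|\mathcal D(B_r)|\le\begin{cases}C\min\{1,ge^T(r/h)^{\nu_-}\},&r\le h,\\ Cg(h/r)^8,&r\ge h,\end{cases}\qquad|\mathcal D(I)|\le4/\bar\tau^2.$$
By admissibility, the bound for $r\le h$ is at most $Cg$, and the right side of (9) at $x=ge^T$ is at most $CgT^{1+j}$. Integrate against (7), and then along the path. ∎

### B.3 Proof of Proposition 2

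Let $\theta_t$ denote $\theta$ with $\sigma$ replaced by $e^{-t}\sigma$. By (W1) and (W2), $W_{h,g}(\theta_{it},\theta_{(i+1)t})\le W_{h,g}(\theta,\theta_t)$ for $i\ge0$. The triangle inequality yields
$$W_{h,g}(\theta,\theta_{jt})\le jW_{h,g}(\theta,\theta_t),\qquad j=1,2,\dots\tag{12}$$

**Lemma B.1 (One resolution).** *There are constants $t_0\ge1$ and $K_0\ge2^{kd}$ such that the following holds. Let $\theta,\theta'$ have amplitudes $a$ and $e^{-t}a$ at resolution $h$, with $t>0$, and a common nugget $\tau\le a/g$. Assume $g^2(Nh)^d\ge K_0$. If $t\ge t_0$ or $\theta'=\theta_t$, then $W_{h,g}(\theta,\theta')\ge cg\min\{1,t\}$.*

*Proof.* By (12) with $j=\lceil t_0/t\rceil$, it suffices to treat $t\ge t_0$. Let $Q_0$ be the lowest corner block of $Q$ at resolution $\ell=2^{-k}h$. For a large constant $R_0$, set $R=R_0a/g$ and
$$Z=\operatorname{avg}_{x\in Q_0}R\sin\{\nabla_\ell y(x)/R\}.$$
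The differences use disjoint sets of sites. Given $w$, the variance of $Z$ is therefore at most $C\tau^2/|Q_0|\le Ca^2/K_0$. Its conditional mean is $\chi\operatorname{avg}R\sin(\nabla_\ell w/R)$, where
$$\chi=\exp\Big\{-\binom{2k}k\frac{\tau^2}{2R^2}\Big\}\in[1/2,1].$$
Put $Z_0=\operatorname{avg}_{Q_0}\nabla_\ell w$. By (4) and $|\sin x-x|\le|x|^3$, under either parameter,
$$E|Z-\chi Z_0|\le Ca(R_0^{-2}+K_0^{-1/2}).$$

Under $\theta'$, (4) gives $E|Z_0|\le Ce^{-t}a$. Under $\theta$, the Gaussian variable $Z_0$ has variance at least $ca^2$. To see this, restrict its spectral integral to $\ell\omega\in[1/(2d),1/d]^d$, where $|\operatorname{avg}_{Q_0}e^{i\omega\cdot x}|\ge\cos1$.

For large $R_0,K_0,t_0$, the two means of $\min\{a,|Z|\}$ thus differ by at least $ca$. Changing one observation changes $Z$ by at most $2R/|Q_0|$. Hence $2^{-kd-1}\min\{a,|Z|\}/R$ belongs to $\mathcal F_{h,g}$, and its means differ by at least $cg$. ∎

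**Lemma B.2 (Costs add across resolutions).** *Let $K=kd+4k+6$, and let $\delta>0$ be below a sufficiently small constant. Let $\theta,\theta'$ have a common nugget $\tau$. Take resolutions $h>h_1>\dots>h_M$, let $a_m$ be the larger amplitude at $h_m$, and choose $\tau_m>0$. Suppose that*
$$h_1\le\delta^Kh,\qquad 2\tau\le\tau_m\le a_m,\qquad a_{m+1}\le\delta^K\tau_m.$$
*Let $W_m$ be the value of $W_{h_m}(\theta,\theta')$ after both nuggets are replaced by $\tau_m$. Then*
$$W_h(\theta,\theta')\ge(1-CM\delta)\frac{x}{1+x},\qquad x=\sum_{m=1}^M(W_m-4\delta)_+.$$

*Proof. Step 1: typical data.* Choose $F_m$ attaining $W_m$ to within $\delta$, and put
$$\tilde F_m(y)=E_\xi F_m\big(y+(\tau_m^2-\tau^2)^{1/2}\xi\big).$$
Its means under $\theta$ and $\theta'$ differ by at least $W_m-\delta$. Maximally coupling the Gaussian coordinates gives
$$|\tilde F_m(y)-\tilde F_m(y')|\le\operatorname{avg}\min\{1,|y-y'|/\tau_m\}.\tag{13}$$

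Choose a power of two $L\in[\delta^{-4},2\delta^{-4}]$. For each $m$, tile the block $Q$ at resolution $h$ by blocks at resolution $Lh_m$, which we call *groups*. Call a group $G$ typical for $\theta$ if both of the following hold:

- $\min_{p\in\mathcal P}\operatorname{avg}_G|y-p|\le\delta^{-2}L^{\nu_+}a_m$;
- the average of $\tilde F_m$ over the $L^d$ sub-blocks of $G$ is within $\delta$ of $E_\theta\tilde F_m$.

By (F3), Markov's inequality and Lemma A.1, a group is atypical with probability at most $C\delta^2$. Let $\mathcal A$ be the set of data for which, at every $m$, at most a fraction $\delta$ of the groups is atypical. This set is closed and invariant under $\mathcal P$, and $P_\theta(\mathcal A)\ge1-CM\delta$. Define $\mathcal A'$ in the same way for $\theta'$. We may assume both sets are nonempty, since otherwise the claimed bound is trivial.

*Step 2: a polynomial inequality.* If a block has at least $C/\delta$ sites per side and a subset $E$ has density at least $\delta/2$, then
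$$\max|p|\le(C/\delta)^{kd}\max_E|p|,\qquad p\in\mathcal P.\tag{14}$$
This is a discrete Remez inequality. For $d=1$, choose $k$ points of $E$ separated by $c\delta$ times the side length and use Lagrange interpolation. For larger $d$, use induction and the fact that a set of density $\beta$ has density at least $\beta/2$ in at least a fraction $\beta/2$ of the parallel slices.

*Step 3: the cost at one resolution.* Take $y\in\mathcal A$ and $y'\in\mathcal A'$. Put $D=y-y'$ and $f=\|D\|_0/|Q|$. For each $m$, at least a fraction $1-f-3\delta$ of the groups are typical for both vectors and have $D=0$ on at least a fraction $\delta$ of their sites.

On such a group, some $p\in\mathcal P$ satisfies $\operatorname{avg}_G|D-p|\le R:=2\delta^{-2}L^{\nu_+}a_m$. Hence $|p|\le2R/\delta$ on a subset of density at least $\delta/2$. By (14) and the choice of $K$,
$$\operatorname{avg}_G|D|\le\delta^{2-K}a_m.$$
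So $|D|$ exceeds $\bar a_m:=\delta^{1-K}a_m$ on at most a fraction $\delta$ of $G$. Put $\phi_m(u)=\min\{1,u/\tau_m\}\mathbf 1\{u\le\bar a_m\}$. Typicality and (13) give
$$\operatorname{avg}_G\phi_m(|D|)\ge(W_m-4\delta)_+.\tag{15}$$

*Step 4: summation.* We have $\tau_{m+1}\le\bar a_{m+1}\le\delta\tau_m$. If $m_*$ is the last index with $u\le\bar a_m$, then $\phi_m(u)\le\delta^{m_*-m}$ for $m\le m_*$, and the later terms vanish. Thus
$$\sum_m\phi_m(u)\le\mathbf 1\{u>0\}/(1-\delta).$$
Summing (15) over $m$ gives $f/(1-\delta)\ge(1-f-3\delta)x$. Therefore $f\ge f_0:=(1-4\delta)x/(1+x)$.

The function $\min\{f_0,\min_{z\in\mathcal A}\|y-z\|_0/|Q|\}$ is Borel, because $\mathcal A$ is a countable union of compact sets, and it belongs to $\mathcal F_{h,1}$. It vanishes on $\mathcal A$ and equals $f_0$ on $\mathcal A'$. Comparing its two means proves the lemma. ∎

**Lemma B.3 (Logarithmic gain).** *There is $T_0\ge2$ such that, if*
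$$T\ge T_0,\qquad a_\theta(h)\ge e^T\tau,\qquad(Nh)^\nu\ge e^T,\tag{16}$$
*then $W_h(\theta,\theta_t)\ge cTt$ for $0<t\le1/T$.*

*Proof.* Let $\lambda(T)$ be the infimum of $\min\{1,W_h(\theta,\theta_t)/(Tt)\}$ over all $N,h,\theta$ satisfying (16) and all $0<t\le T^{-2}$. For large $T_0$, Lemma B.1 gives $\lambda(T)\ge c/T$.

Suppose $T\ge T_1$, where $T_1\ge T_0^2$ is a large constant, and let $T^{-2}/2\le t\le1/T$. We apply Lemma B.2 with
$$T'=\sqrt T,\qquad\delta=T^{-4},\qquad h_m=2^{-jm}h,\qquad\tau_m=e^{-T'}a_m.$$
Here $j$ is the smallest integer with $2^{-j\nu}\le\delta^Ke^{-T'}$, and $M$ is the largest integer with $\tau_M\ge2e^{-T}a_\theta(h)$. The hypotheses of Lemma B.2 hold, and
$$T\big(1-C\log T/\sqrt T\big)\le MT'\le T.$$

Each pair $(h_m,\tau_m)$ satisfies (16) with $T'$ in place of $T$, and $t\le T'^{-2}$. Thus $W_m\ge\lambda(T')T't$. This lower bound is at least $cT^{-2}$, so subtracting $4\delta$ changes it by a relative amount $O(T^{-2})$. Lemma B.2 now gives
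$$W_h(\theta,\theta_t)\ge\Big(1-\frac{C\log T}{\sqrt T}\Big)\frac{\lambda(\sqrt T)\,Tt}{1+Tt}.\tag{17}$$

Every $t\le T^{-2}$ has an integer multiple in $[T^{-2}/2,T^{-2}]$. By (12) and (17),
$$\lambda(T)\ge\big(1-C\log T/\sqrt T\big)\lambda(\sqrt T),\qquad T\ge T_1.$$
Iterate until the argument falls in $[\sqrt{T_1},T_1)$. In increasing order, the arguments at which we used the recursion are at least $T_1,T_1^2,T_1^4,\dots$. Their relative losses sum to at most $1/2$ if $T_1$ is large. Hence $\inf_{T\ge T_0}\lambda(T)>0$.

This proves the lemma for $t\le T^{-2}$. For larger $t$, use (17) if $T\ge T_1$ and Lemma B.1 otherwise. ∎

*Proof of Proposition 2(a).* We may assume that $t>0$ and that $\theta$ has the larger amplitude. If $t\ge t_0$, use Lemma B.1. Otherwise put $T'=\min\{T,\max\{1,1/t\}\}$. By (W2), we may raise the common nugget to $ae^{-T'}/g$. Then
$$W_{h,g}(\theta,\theta_t)\ge cgT't,$$
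by Lemma B.1 if $T'<T_0$, and by Lemma B.3 if $T'\ge T_0$. In the latter case, $g=1$ and $t\le1/T'$.

The parameters $\theta_t$ and $\theta'$ have the same amplitude at $h$. Proposition 1 therefore gives
$$W_{h,g}(\theta_t,\theta')\le CgT'^2|\nu-\nu'|\le CgT't/A.$$
Take $A\ge\max\{1,1/\nu_+\}$ large, and use the triangle inequality and $T't\ge\min\{1,Tt\}$. ∎

*Proof of Proposition 2(b).* Fix $M$ and $\delta$, to be chosen below, and set
$$j=\lfloor T/(4M\nu_+)\rfloor,\quad h_m=2^{-jm}h,\quad T'=\tfrac12\nu_-j\log2,\quad\tau_m=e^{-T'}a_m.$$
Then $a_m\ge e^{-T/4}a$, $T'\le T/8$ and $a_{m+1}\le e^{-T'}\tau_m$. The hypotheses of Lemma B.2 hold when $T$ is large in terms of $M$ and $\delta$.

At $h_m$, the absolute log ratio of the amplitudes is at least $t-|\nu-\nu'|T/(4\nu_+)\ge t/2$. Also $(Nh_m)^{\nu_-}\ge e^{3T/4}$. Part (a), applied with $(1,T')$, gives $W_m\ge c\min\{1,T't/2\}$. This equals $c$ when $T$ and $Tt$ are large in terms of $M$, and this $c$ does not depend on $M$. Choose $M$ large and then $\delta$ small in Lemma B.2. ∎

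### B.4 Upper bounds in Theorem 1

It suffices to prove (2), which implies the upper bounds in (3). Steps 1–4 treat $\rho\le\rho_0$, for a small constant $\rho_0$. Step 5 treats the remaining case.

*Step 1: choice of resolutions.* Put $g=\epsilon/\rho$, and fix a small constant $\iota\le1/(2d)$, to be specified in Step 3. We choose $T\asymp\Lambda$, with $(g,T)$ admissible, and resolutions $h_1>h_2$. For every $\theta\in\Theta$ and $i=1,2$, we require
$$\tau_+\le\iota\,a_\theta(h_i)e^{-T}/g,\qquad(Nh_i)^{-\nu_-}\le\iota^2e^{-2T},\qquad g^2(Nh_i)^d\ge K_0,\tag{18}$$
$$\log(h_1/h_2)\ge2AT,\quad|\log(h_i/h_*)|\le CT,\quad gh_1^{d/2}\le C\epsilon,\quad h_1\le\iota.\tag{19}$$

Let $\Lambda_0$ be a large constant. If $\Lambda>\Lambda_0$, then $g=1$ by (10). Obtain $h_i$ by rounding $h_*e^{-i\Lambda/(4\nu_+)}$ down to a resolution, and take
$$T=\Lambda\min\{\nu_-/(8\nu_+),\,1/(16A\nu_+)\}.$$
Since $h_2^{\nu_+}\ge ce^{\Lambda/2}(\tau_++N^{-\nu_+})$, all requirements hold when $\Lambda_0$ is large in terms of $\iota$.

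If $\Lambda\le\Lambda_0$, take $T=1$, a resolution $h_2\in[R_1h_*,2R_1h_*)$, and $h_1=2^{\lceil3A\rceil}h_2$. We have $h_*^{\nu_+}\ge g\tau_+$, $Nh_*\ge1$ and $g^2(Nh_*)^d=n\epsilon^2\ge1$. The requirements follow by taking the constant $R_1$ large and then $\rho_0$ small.

*Step 2: coordinates.* Let $V(\theta)=\operatorname{Var}\nabla_{1/N}y=\binom{2k}k\tau^2+V_w(\theta)$, where $V_w$ is given by (4). Define
$$U(\theta)=\big(gT\log a_\theta(h_1),\ gT\log a_\theta(h_2),\ \log V(\theta)\big).$$
For two parameters, let $t$ be the larger of the absolute log ratios of their amplitudes at $h_1$ and $h_2$. By (19),
$$T|\nu-\nu'|\le t/A.\tag{20}$$

Fix $i$, let $a$ be the larger amplitude at $h_i$, and put $\bar\tau=ae^{-T}/g$. We claim that, if $g\min\{1,Tt\}\le x$ and $|U_3-U_3'|\le x$, then
$$|\tau^2-\tau'^2|\le C_1\iota^2\bar\tau^2(x+\epsilon).\tag{21}$$
Here and below, $C_1$ denotes constants independent of $\iota$. By (4) and (18), $\max\{V,V'\}\le C_1\iota^2\bar\tau^2$, so $|V-V'|\le C_1\iota^2\bar\tau^2x$. Also, (4), (18) and (20) give
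$$\begin{aligned}|V_w-V_w'|&\le C_1a^2(Nh_i)^{-2\nu_-}\min\{1,\ t(1+\log Nh_i)+N^{-2}\}\\&\le C_1\iota^2g^2\bar\tau^2(\min\{1,t\}+N^{-2}).\end{aligned}$$
Since $N^{-2}\le\epsilon$, this proves (21).

*Step 3: pairwise statistics.* Choose a maximal subset $\mathcal N\subset\Theta$ whose images under $U$ are $\epsilon$-separated in the sup norm. It is finite. For each unordered pair $\vartheta,\vartheta'\in\mathcal N$, put $x=\min\{g,\|U-U'\|_\infty\}$. We construct a statistic $S$ by averaging a block function over a tiling of the grid, discarding incomplete blocks.

If $|U_3-U_3'|\ge x$, use blocks with $2^k$ sites per side and the function
$$2^{-kd-1}\Big\{1+\cos\big(\nabla_{1/N}y(s)/\sqrt{\bar V}\big)\Big\},$$
where $s$ is the lowest corner of the block and $\bar V=\max\{V,V'\}$. Under any $\theta$, the cosine has mean $\exp\{-V(\theta)/(2\bar V)\}$. The two means of $S$ thus differ by at least $c\min\{1,|U_3-U_3'|\}$.

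Otherwise $x=g\min\{1,Tt\}$. Choose $i$ at which $t$ is attained. Apply Proposition 2(a) after giving both parameters the range of $\vartheta$ and the nugget $\bar\tau$. Its hypotheses follow from (18) and (20). We obtain $F\in\mathcal F_{h_i,g}$ whose means differ by at least $c_1x$, with $c_1$ independent of $\iota$. Use the block function
$$\tilde F(y)=E_\xi F\big(y+(\bar\tau^2-\tau_\vartheta^2)^{1/2}\xi\big).\tag{22}$$
Its mean under a parameter with nugget $\tau$ equals the mean of $F$ with squared nugget $\bar\tau^2+\tau^2-\tau_\vartheta^2\ge\bar\tau^2/4$. By Proposition 1 and (21), restoring the actual range and nugget of $\vartheta'$ changes its mean by at most $C_1\iota^2x+C\epsilon$. Here we used $gh_i^2\le gh_1^{d/2}\le C\epsilon$. Fix $\iota$ so that $C_1\iota^2\le c_1/2$.

In both cases,
$$\Gamma:=|E_\vartheta S-E_{\vartheta'}S|\ge cx-C\epsilon,\qquad|S(y+\Delta)-S(y)|\le\frac{q}{n(1-dh_1)}\le2\epsilon.\tag{23}$$
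Furthermore, if $\|U(\theta)-U(\vartheta)\|_\infty\le\epsilon$, then
$$|E_\theta S-E_\vartheta S|\le C\epsilon,\tag{24}$$
and the same holds for $\vartheta'$. For the cosine statistic this is immediate. For (22), it follows from Proposition 1, (20) and (21) with $x=\epsilon$, since the log amplitudes differ by at most $\rho/T\le1$.

*Step 4: the tournament.* The winner of a pair is the parameter whose mean of $S$ is closer to $S(y^\Delta)$. Give each point of $\mathcal N$ a score equal to its largest $U$-distance from a point that beats it, or zero if there is none. Let $\hat\theta$ minimize the score. Break all ties by a fixed order.

Let $\vartheta\in\mathcal N$ be within $U$-distance $\epsilon$ of the true parameter $\theta$. Consider competitors at distance $D\ge R_2\epsilon$ from $\vartheta$, where $R_2$ is a large constant and $\rho_0\le1/R_2$. Then $x=\min\{g,D\}\ge R_2\epsilon$. By (23) and (24), $\vartheta$ wins under every contamination whenever $|S(y)-E_\theta S|\le\Gamma/4$. By Lemma A.1, this condition fails with probability at most
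$$2\exp\{-cx^2/(g^2h_1^d)\}.\tag{25}$$
For the cosine statistic, we used $n\ge g^{-2}h_1^{-d}$, which follows from (18). If $|U_3-U_3'|>1$, the failure probability is also at most $2e^{-cn}$. We sum over three classes of competitors.

- If $D\le g$, then (25) is at most $2e^{-cD^2/\epsilon^2}$. There are at most $(CD/\epsilon)^3$ net points within distance $D$. These terms sum to at most $0.05$ for large $R_2$.
- If $D>g$ and $|U_3-U_3'|\le1$, each term is at most $2\exp(-ch_1^{-d})$. There are at most $C\{T\log(e/h_2)/\epsilon\}^3\le Ch_1^{-C}$ such points, by Step 1 and $\epsilon\ge\rho^\gamma$.
- The remaining points number at most $Cn^C$, and each contributes at most $2e^{-cn}$.

Since $h_1\le C\rho_0^{2/d}$ and $n\ge\rho_0^{-2}$, the last two classes together contribute at most $0.05$ for small $\rho_0$.

With probability at least $0.9$, the score of $\vartheta$ is therefore below $R_2\epsilon$, while every point at distance at least $R_2\epsilon$ from $\vartheta$ has a larger score. Hence $\|U(\hat\theta)-U(\theta)\|_\infty\le C\epsilon$ for every contamination. The two log amplitudes have errors at most $C\rho/T$. By (20), the error in $\nu$ is at most $C\rho/T^2$. Now (19) and $T\asymp\Lambda$ give (2).

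*Step 5: the case $\rho>\rho_0$.* If $\Lambda$ is below any fixed constant, then $\Theta$ has bounded $d_*$-diameter and a constant estimator suffices. We may therefore assume that $\Lambda$ is as large as needed. Use the first choice in Step 1, with $g=1$ and a new constant $\iota$ that is small in terms of $\eta$. Drop the third coordinate of $U$, and take a maximal $\iota$-separated net.

For each pair at distance at least $C_\eta$, Proposition 2(b) supplies a function whose means differ by at least $1-\eta$. Use it in (22), and let only these pairs compete. By Proposition 1, (18) and (19), changes in range and nugget, and the discretization, alter the means by at most $C_1\iota$. Contamination changes $S$ by at most $(1/2-\eta)/(1-d\iota)$.

For small $\iota$, the net point closest to $\theta$ thus wins whenever $|S(y)-E_\theta S|\le\eta/4$. By Lemma A.1, the total failure probability is at most
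$$C\{T\log(e/h_2)/\iota\}^2\exp(-c\eta^2h_1^{-d}),$$
which is below $0.1$ for large $\Lambda$. The tournament estimates both log amplitudes to within $C/T$. Since $\rho>\rho_0$, we obtain (2) as in Step 4. ∎

### B.5 Proof of Proposition 3

Here $\rho=\epsilon^{1/\gamma}$ and $\Lambda\asymp1$. For small $c$, we have $\ell\le h$ and $2kh\le1/2$. All differences are then defined, and those based in one block use disjoint sets of sites.

Fix $H\in\{h,2h\}$, and let $x_Q$ be the lowest corner of $Q$. Let $f_Q$ be the fraction of differences based in $Q$ that use a contaminated site. Then $\operatorname{avg}_Qf_Q\le C\epsilon$. Let $e_Q$ be the sum of two terms:

- the oscillation of $\nabla_Hw$ on $Q$;
- the Kolmogorov distance between the standard normal law and the empirical law of the standardized variables $\nabla_H\xi(x)$, $x\in Q$.

With $\beta=\min\{\nu_-,1\}/2$, Dudley's bound and the Dvoretzky–Kiefer–Wolfowitz inequality give
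$$Ee_Q\le C\{\ell^\beta+(N\ell)^{-d/2}\}\le C\epsilon.$$

The normal quantile function is Lipschitz on $[1/4,3/4]$, and $\tau\le1$. If $f_Q+e_Q\le1/4$, the block median is therefore within $C(f_Q+e_Q)$ of $\nabla_Hw(x_Q)$. On the other blocks, truncation at $1$ gives the same bound for the summands of $\hat V_H$. By Markov's inequality, with probability at least $0.99$ and for every contamination,
$$|\hat V_H-V_H^0|\le C\epsilon,\qquad V_H^0=\operatorname{avg}_Q\min\{1,|\nabla_Hw(x_Q)|\}.$$

For jointly Gaussian $Z,Z'$ and a $1$-Lipschitz function $\phi$, Gaussian interpolation gives $|\operatorname{Cov}(\phi(Z),\phi(Z'))|\le|\operatorname{Cov}(Z,Z')|$. With (F4), this yields $\operatorname{sd}(V_H^0)\le Ca_\theta(H)H^{d/2}$. By (4) and the Gaussian tail bound,
$$EV_H^0=\{2v(\nu,0)/\pi\}^{1/2}a_\theta(H)\{1+O(H^2)\}.$$
Chebyshev's inequality now shows that, with probability at least $0.9$, both $\hat V_H$ have relative error at most
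$$C(\epsilon h^{-\nu_+}+h^{d/2}+h^2)\le C\rho.$$
For small $c$, taking logarithms bounds the errors in $\nu$ and in the log amplitude at $h$ by $C\rho$. This is (2). Medians can be computed by linear-time selection, which gives the stated cost. ∎
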